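# A Sharp Square-Root Barrier for Impulse-to-Peak Analysis and State-Feedback Control of Lossless Transport PDEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear partial integral inequalities (LPIs) give provable bounds on the impulse-to-peak (I2P) norm of a linear PDE, and feedback gains that achieve such bounds. We determine how far their worst-case accuracy can be improved, by any method, on exponentially stable lossless networks of transport equations. The couplings are rational, and the transit times are integers written in binary, with sum $\kappa$. On this class, a constant diagonal LPI certificate overestimates the norm by a factor of at most $2\sqrt{\kappa+1}$, and the zero gain is within the same factor of the best control. For every fixed $\varepsilon>0$, we prove that bounding the norm within a factor $\kappa^{1/2-\varepsilon}$ is $\mathsf{C_=P}$-hard, and hence coNP-hard, with one input and one output. Finding a polynomial-size, polynomial-kernel state-feedback gain within that factor of the optimum is #P-hard, with one control and two outputs. Thus, unless $\mathsf P=\mathsf{NP}$, the exponent $1/2$ is optimal for polynomial-time analysis and synthesis.

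## I. Introduction

The I2P norm measures the largest output caused by a sudden disturbance, so it is a natural tool for certifying safety limits. Thomas, Shivakumar and Mohammadpour Velni [1] used the partial integral equation (PIE) representation [2] to extend the invariant-ellipsoid bound on this norm [3] to linear PDEs. They obtained LPIs for both analysis and state feedback. These conditions are only sufficient, and one may hope to tighten them with richer kernels or non-quadratic storage functions. We ask how much any such refinement can achieve.

For ODEs, quadratic certificates are known to be conservative. An example of Feron with $n$ states loses a factor approaching $2n-1$, and polynomial Lyapunov functions reduce the loss [4]; see also [5] on quadratic bounds for transient peaks. Such results concern particular certificates and leave room for better ones.

Complexity results apply to every method. Robust stability of delay systems is NP-hard [6], as are many questions about sparse polynomials with binary exponents [7]. Closest to our argument, deciding whether one designated amplitude of a quantum circuit vanishes is $\mathsf{C_=P}$-hard [8]. However, a designated coefficient says little about a peak, because other coefficients may be far larger. Our main step is to disperse all the other coefficients almost as evenly as conservation of energy allows, while leaving the designated one intact.

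We work with lossless interconnections of the transport equation used in the examples of [1]. All these systems are exponentially stable, and they all have the same $H_2$ norm and the same $H_\infty$ norm. The difficulty we find therefore belongs to the peak alone. With $\kappa$ the total internal transit time, the *key contributions* are:

1. a guarantee of order $\sqrt\kappa$ for the simplest LPI certificate and for the zero gain (Theorem 1);
2. $\mathsf{C_=P}$-hardness of analysis within $\kappa^{1/2-\varepsilon}$, which also excludes short certificates unless $\mathsf{NP}=\mathsf{coNP}$ (Theorem 2 and Corollary 1);
3. #P-hardness of state-feedback synthesis within $\kappa^{1/2-\varepsilon}$ (Theorem 3).

The hardness results assume that transit times are written in binary.

## II. Notation and Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\|z\|_\infty=\sup_{t\ge0}|z(t)|$, and $\hat f$ for the Laplace transform. Signals vanish at negative times. For a function $F$ on the unit circle, $\|F\|_c$ is the largest modulus of its Fourier coefficients. Note that $\|F\|_c\le\sup|F|$.

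### A. The Class of Lossless Transport Networks

**Definition 1.** A **lossless network with $p$ ports** consists of positive integers $\tau_1,\dots,\tau_n$ and a rational orthogonal matrix $U=\begin{bmatrix}U_{11}&U_{12}\\U_{21}&U_{22}\end{bmatrix}$ of order $n+p$ such that

$$\det(I-U_{11}\Delta(\zeta))\ne0\quad\text{for }|\zeta|\le1,\qquad \Delta(\zeta)=\operatorname{diag}(\zeta^{\tau_i}).\tag{1}$$

Its **length** is $\kappa=\sum_i\tau_i$. With $b(s)=6s(1-s)$, it defines the following PDE on $s\in[0,1]$:

$$\begin{gathered}\tau_i\partial_tv_i=\partial_sv_i,\qquad \partial_tr=\partial_sr+\begin{bmatrix}b(s)w(t)\\u(t)\end{bmatrix},\qquad \partial_ty=\partial_sy,\\ r(t,1)=0,\qquad \begin{bmatrix}v(t,1)\\y(t,1)\end{bmatrix}=U\begin{bmatrix}v(t,0)\\r(t,0)\end{bmatrix},\qquad z(t)=\int_0^1y(t,s)\,ds.\end{gathered}\tag{2}$$

The state $\mathbf x=(v,r,y)$ has $n$ internal channels, $p$ source channels and $p$ sensor channels. The disturbance $w$ is scalar, and the control $u$ has $p-1$ components.

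Condition (1) makes the difference equation for the boundary values exponentially stable, and hence also (2). At $\zeta=1$, it shows that no nonzero constant state satisfies the boundary conditions. Thus (2) is a PIE-compatible member of the class in [1, Eq. (2)].

The **scattering function** of the network is

$$\Theta(\zeta)=U_{22}+U_{21}\Delta(I-U_{11}\Delta)^{-1}U_{12}=\sum_{k\ge0}\Theta_k\zeta^k.$$

It is analytic on the closed unit disc. Since $U$ is orthogonal, it is unitary on the circle. In particular, the frequency response from $w$ to $z$ has the same magnitude for every network. We name networks by their scattering functions.

### B. Impulse Responses and State Feedback

An impulse in $w$ sets $r_1(0,\cdot)=b$, with all other states zero. Extend $b$ by zero outside $[0,1]$ and put

$$q(t)=\int_{t-1}^tb,\qquad \eta(t)=\int_{t-1}^tu,\qquad \xi(t)=\int_{t-1}^t\eta.$$

Integration along characteristics gives $r(t,0)=(b(t),\eta(t))$ and

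$$z(t)=\sum_{k\ge0}\Theta_k\begin{bmatrix}q(t-k)\\\xi(t-k)\end{bmatrix}.\tag{3}$$

Here $q\ge0$, $\sum_kq(t-k)\le1$, $q(1)=1$, and $q$ vanishes at all other integers. The I2P norm, which is $\|z\|_\infty$ for $u=0$, is therefore

$$\|G\|_{ip}=\max_k|\Theta_ke_1|\le1.\tag{4}$$

As in [1], a **gain** is a partial integral operator acting on the PIE state $\partial_s\mathbf x$:

$$u=\int_0^1K\,\partial_s\mathbf x\,ds=K(1)\mathbf x(t,1)-K(0)\mathbf x(t,0)-\int_0^1K'\mathbf x\,ds.\tag{5}$$

The kernel $K$ is a polynomial, given by the full list of its rational coefficients. We write $\gamma_{\rm opt}$ for the infimum of the closed-loop I2P norm over all gains.

### C. Counting Problems

The **gap** of a Boolean circuit $\mathsf C$ is $\Gamma=\sum_\omega(-1)^{\mathsf C(\omega)}$, summed over all inputs. Computing $\Gamma$ is #P-hard. Deciding whether $\Gamma=0$ is complete for the class $\mathsf{C_=P}$ [9]. This class contains coNP and is hard for the whole polynomial hierarchy under randomized reductions [10].

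## III. A Square-Root Guarantee

By [1, Thm. 2(i)], a PIE with parameters $\{\mathcal T,\mathcal A,\mathcal B,\mathcal C\}$ has I2P norm at most $\gamma$ if some $\mathcal Q\succeq0$ satisfies

$$\mathcal B^*\mathcal Q\mathcal B\preceq I,\qquad \mathcal A^*\mathcal Q\mathcal T+\mathcal T^*\mathcal Q\mathcal A\preceq0,\qquad \mathcal C^*\mathcal C\preceq\gamma^2\mathcal T^*\mathcal Q\mathcal T.\tag{6}$$

We first measure the accuracy of the simplest solution, the physical energy. The lower bound below is in the spirit of Schäffer's $\sqrt{en}$ estimate for inverses of matrices [11].

**Theorem 1.** *For every lossless network:*

*(i) The LPI (6) holds with $\mathcal Q=\frac56\operatorname{diag}(\tau_1,\dots,\tau_n,I_{2p})$ and $\gamma^2=6/5$.*

*(ii) For every locally integrable control $u$, the impulse response satisfies $\|z\|_\infty\ge(e(\kappa+1))^{-1/2}$.*

*Consequently, $\gamma_{\rm opt}\le\|G\|_{ip}\le\gamma\le2\sqrt{\kappa+1}\,\gamma_{\rm opt}$.*

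*Proof.* (i) The first inequality holds because $\int b^2=6/5$. Since $\mathcal T\partial_s\mathbf x=\mathbf x$, the quadratic form in the second is

$$\tfrac56\big(|\mathbf x(1)|^2-|\mathbf x(0)|^2\big)=-\tfrac56|y(0)|^2\le 0.$$

The third follows from $|\int y|^2\le\int|y|^2$.

(ii) We may assume that $z$ is bounded. Then $Z(\zeta)=\sum_{k\ge0}z(k+1)\zeta^k$ is analytic in the open disc. Let $\theta_1,\dots,\theta_p$ be the columns of $\Theta$. By (3), $Z-\theta_1$ is a combination of $\theta_2,\dots,\theta_p$ whose coefficients are formal power series. Hence

$$\det[Z,\theta_2,\dots,\theta_p]=\det\Theta.$$

Both sides converge in the disc, where $|\theta_i|\le1$. Hadamard's inequality gives $|\det\Theta|\le|Z|$ there.

By the Schur complement formula, $\det\Theta$ has the numerator

$$\det\begin{bmatrix}I-U_{11}\Delta&-U_{12}\\U_{21}\Delta&U_{22}\end{bmatrix},$$

of degree at most $\kappa$. So $\det\Theta$ is a Blaschke product with at most $\kappa$ factors. On the circle $|\zeta|=R<1$, the logarithm of the modulus of each factor has mean at least $\log R$. Jensen's inequality and Parseval's identity give

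$$R^{2\kappa}\le\frac1{2\pi}\int_{-\pi}^\pi|Z(Re^{i\theta})|^2d\theta\le\frac{\|z\|_\infty^2}{1-R^2}.$$

Taking $R^2=\kappa/(\kappa+1)$ proves (ii). The last assertion follows from $6e/5<4$. ∎

## IV. Encoding a Circuit in a Network

To show that the exponent in Theorem 1 cannot be improved, we build networks whose responses are almost flat, apart from one pulse proportional to the gap of a circuit.

### A. Lossless Interconnections

Let $\beta_c(\omega)=(\omega+c)/(1+c\omega)$. Call $c\in(-1,1)$ *Pythagorean* if both $c$ and $c'=\sqrt{1-c^2}$ are rational. The following operations are those of normalized lattice filters [12].

**Lemma 1.** *One-port networks include $\zeta^\tau$ for every integer $\tau\geq1$. They are closed under products, under change of sign, and under $\Theta\mapsto\beta_c(\Theta)$ for Pythagorean $c$. Lengths add under products and are otherwise unchanged. The network for an expression in these operations can be computed in polynomial time.*

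*Proof.* A single channel gives $\zeta^\tau$, and a cascade gives a product. For $\beta_c(\Theta)$, let $i_0,o_0$ be the input and output of $\Theta$. Connect them to a new input $i_1$ and output $o_1$ by the orthogonal junction

$$i_0=-c\,o_0+c'i_1,\qquad o_1=c'o_0+c\,i_1.$$

Then $o_1=\beta_c(\Theta)i_1$. Since $1+c\Theta\ne0$ on the closed disc, the connecting signals are uniquely determined and (1) is preserved. Adding the energy identities of the parts shows that the new matrix $U$ is orthogonal. For a whole expression, $U$ is found by solving one nonsingular rational linear system for all connecting signals. ∎

### B. A Dispersive Network and Its Approximate Inverse

A delay that varies linearly with frequency produces a low peak [13]. We realize such a delay by choosing the density of the zeros, as in [14].

**Lemma 2.** *For every sufficiently large multiple $D$ of $4$, there is a finite Blaschke product $\varphi$ with the following properties on the unit circle.*

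*(i) $\|\varphi^k\|_c\le80/\sqrt D$ for every integer $k\ne0$.*

*(ii) For integers $J\ge1$ and $|k|\le J$, the Fourier partial sum of $\varphi^k$ of order $2JD$ has uniform error at most $e^{-\sqrt D}$.*

*(iii) One can compute, in time polynomial in $D$, one-port networks $\Phi$ and $\Psi$ of length $D/2$ with $|\Phi-\varphi|\le e^{-\sqrt D}$ and $|\Psi-\zeta^D\varphi^{-1}|\le e^{-\sqrt D}$.*

*Proof.* Put $\delta=32/\sqrt D$ and $\varrho=1-\delta\ge1/2$. For $1\le l\le D/2$, let $\vartheta_l=(2l-1)\pi/D$ and

$$S_l(\zeta)=\frac{\zeta^2-2\varrho\zeta\cos\vartheta_l+\varrho^2}{1-2\varrho\zeta\cos\vartheta_l+\varrho^2\zeta^2}=\beta_{\varrho^2}\big(\zeta\beta_{c_l}(\zeta)\big),\qquad c_l=-\frac{2\varrho\cos\vartheta_l}{1+\varrho^2}.\tag{7}$$

Select $l$ if $\lfloor l^2/D\rfloor>\lfloor(l-1)^2/D\rfloor$. These increments are $0$ or $1$, so exactly $\lfloor l^2/D\rfloor$ of the first $l$ indices are selected. Let $\varphi$ be the product of the $D/4$ selected factors $S_l$, and let $\psi$ be the product of the others. The points $\varrho e^{\pm i\vartheta_l}$ are the roots of $\zeta^D+\varrho^D$, so

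$$\varphi\psi=\frac{\zeta^D+\varrho^D}{1+\varrho^D\zeta^D}.\tag{8}$$

(i) Let $\nu(\theta)$ count the selected angles in $[0,\theta]$, and extend it to an odd function on $[-\pi,\pi]$. The number of all the angles $\vartheta_l$ in $[0,\theta]$ is within $1/2$ of $D\theta/2\pi$. Hence

$$\nu(\theta)=\frac{D\theta|\theta|}{4\pi^2}+E(\theta),\qquad |E|\le2,\quad E(\pm\pi)=0.$$

Write $\varphi(e^{i\theta})=e^{i\phi(\theta)}$ and $P(\theta)=(1-\varrho^2)/|1-\varrho e^{i\theta}|^2$. Then $\phi'(\theta)=\int P(\theta-\sigma)\,d\nu(\sigma)$. Differentiating, integrating by parts, and using the Poisson integral of the sign function, we obtain

$$\phi''(\theta)=\frac{2D}{\pi^2}\arctan\frac{2\varrho\sin\theta}{1-\varrho^2}+\int_{-\pi}^\pi P''(\theta-\sigma)E(\sigma)\,d\sigma.$$

Since $|P''|\le4|1-\varrho e^{i\theta}|^{-3}$, we have $\int|P''|\le8\pi\delta^{-2}$. The last term thus has modulus at most $16\pi\delta^{-2}<D/20$. On the two arcs where $|\sin\theta|\ge2\delta$, the first term has modulus at least $D/2\pi$. So $|\phi''|\ge D/10$ on these arcs. Their complement has measure at most $4\pi\delta$.

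Van der Corput's lemma [15, Ch. VIII] states that $|\int_Ie^{ig}|\le8(\inf_I|g''|)^{-1/2}$ for a smooth real function $g$ on an interval $I$. Applied to $g=k\phi-j\theta$, it bounds the $j$th coefficient of $\varphi^k$ by

$$\frac1{2\pi}\Big(16\sqrt{10/D}+4\pi\delta\Big)<\frac{80}{\sqrt D}.$$

(ii) Let $R=e^{\delta/2}<1/\varrho$. On $|\zeta|=R$ we have $|\psi|\ge1$, so (8) gives $|\varphi|\le4R^D$. For $0\le k\le J$, Cauchy's estimate bounds the sum of the moduli of the coefficients of $\varphi^k$ beyond $2JD$ by

$$\frac{4^JR^{-JD}}{R-1}\le\frac2\delta\big(4e^{-16\sqrt D}\big)^J\le e^{-\sqrt D}.$$

Negative powers follow by conjugation.

(iii) By (8), $|\psi-\zeta^D\varphi^{-1}|\le4e^{-32\sqrt D}$. The parameters $\varrho^2$ and $c_l$ in (7) are at distance at least $\delta^2/2$ from $\pm1$. Hence $\varphi$ and $\psi$ are locally Lipschitz in these parameters, uniformly on the circle, with constants polynomial in $D$. Write each parameter as $2\sigma/(1+\sigma^2)$ with $|\sigma|<1$, and round $\sigma$ to $D$ binary digits. The rounded parameters are Pythagorean, and the total error is $2^{-D}D^{O(1)}$. Lemma 1 now gives $\Phi$ and $\Psi$. ∎

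### C. Dispersing All Coefficients but One

We next use the pair $\Phi,\Psi$ at many time scales. Terms that represent valid computations of the circuit have their dispersion cancelled at every scale. A Reed–Solomon code [16] ensures that every other term is dispersed at almost all scales.

**Lemma 3.** *Fix $0<\varepsilon<1/4$. From any sufficiently large circuit with gap $\Gamma$, one can compute in polynomial time one-port networks $F,\Xi$ and positive integers $T$ and $m\le N$, with $m$ even and at least the size of the circuit, such that the following holds. The number $\mu=(48/125)^{m/2}\Gamma$ satisfies $|\mu|\le1$, and for some $\rho>0$,*

$$\|F-\mu\zeta^T\|_c\le\rho,\qquad\|\Xi F\|_c\le\rho,\qquad\|\Xi\|_c\le\rho,\tag{9}$$

$$\kappa_F\ge N^N,\qquad\rho\,(\kappa_F+\kappa_\Xi+T)^{1/2-\varepsilon}\le N^{-N}.\tag{10}$$

*Here $\kappa_F$ and $\kappa_\Xi$ are the lengths of $F$ and $\Xi$.*

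*Proof. Step 1: linear equations.* We may assume that all gates are NAND gates. Give each gate $g$ an auxiliary wire $g'$. For each wire $i$ (input, gate or auxiliary), take nonnegative integer unknowns with $x_i+\bar x_i=1$. For each gate $g$ with inputs $i,j$, impose

$$x_i+x_j+2x_g+x_{g'}=3.$$

This forces $x_g=\mathrm{NAND}(x_i,x_j)$ and determines $x_{g'}$. Solutions therefore correspond bijectively to inputs of the circuit.

Let $m$ be the number of unknowns. Each solution has $m/2$ ones and $m/2$ zeros. There are fewer than $m$ equations, so after adding zero rows they read $Mx=d$, where $M\in\{0,1,2\}^{m\times m}$, $d\in\{0,1,3\}^m$, and the first row of $[M\ d]$ is zero. Put $\sigma_i=-1$ for the unknown that holds the output of the circuit, and $\sigma_i=1$ for the others.

*Step 2: the code.* Let $a=\lceil3/\varepsilon\rceil$, choose a prime $N\in[am,2am]$, and set

$$D=4N^{2a},\qquad J=N^5,\qquad L=5JD,\qquad\rho=N^{-(a-2)N}.$$

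Let $V_{ji}\in\{0,\dots,N-1\}$ be the residue of $j^{i-1}$ modulo $N$, for $0\le j<N$ and $1\le i\le m$. In particular, $V_{j1}=1$.

For every nonzero $\alpha\in\mathbb Z^m$, the vector $V\alpha$ has fewer than $m$ zero entries. Indeed, divide $\alpha$ by the greatest common divisor of its entries and reduce modulo $N$. The entries of $V\alpha$ then become the values of a nonzero polynomial of degree less than $m$ over the field with $N$ elements.

Define

$$\chi_\alpha(\zeta)=\prod_{j=0}^{N-1}\varphi(\zeta^{L^j})^{(V\alpha)_j},$$

so that $\chi_{\alpha+\alpha'}=\chi_\alpha\chi_{\alpha'}$. Suppose that $0<\max_i|\alpha_i|\le N^3$. Then $|(V\alpha)_j|\le J$. Replacing each power of $\varphi$ by its partial sum from Lemma 2(ii) changes the product by at most $2Ne^{-\sqrt D}$.

Since $2JD<L/2$, an integer has at most one representation $\sum_jk_jL^j$ with $|k_j|\le2JD$. So each nonzero coefficient of the new product is a product of $N$ coefficients. All of these have modulus at most $1$, and Lemma 2(i) applies to at least $N-m$ of them. Therefore

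$$\|\chi_\alpha\|_c\le(40N^{-a})^{N-m}+2Ne^{-\sqrt D}.\tag{11}$$

*Step 3: the networks.* Set

$$W_i=\prod_j\Phi(\zeta^{L^j})^{(VM)_{ji}},\qquad F=\prod_j\Psi(\zeta^{L^j})^{(Vd)_j}\prod_{i=1}^m\beta_{3/5}(\sigma_iW_i),$$

$$\Xi=\prod_j\Psi(\zeta^{L^j}),\qquad T=D\sum_j(Vd)_jL^j.$$

The substitution $\zeta\mapsto\zeta^{L^j}$ multiplies transit times by $L^j$, a number with $O(N\log N)$ digits. The expression for $F$ contains at most $N^4$ copies of $\Phi$ and $\Psi$. By Lemmas 1 and 2, the construction takes polynomial time.

Some $j\ge N-m$ has $(Vd)_j>0$. Hence, for large $N$,

$$N^N\le L^{N-m}\le\kappa_F,\qquad \kappa_F+\kappa_\Xi+T\le3N^4DL^{N-1}\le L^N\le N^{(2a+6)N}.$$

Since $(2a+6)(1/2-\varepsilon)\le a-3$, this proves (10).

*Step 4: the coefficients.* We have

$$\beta_{3/5}(\omega)=\tfrac35+\tfrac{16}{25}\sum_{k\ge1}(-\tfrac35)^{k-1}\omega^k.$$

Expand $\prod_i\beta_{3/5}(\sigma_i\omega_i)=\sum_xA_x\omega^x$ over nonnegative integer vectors $x$. Then $\sum_x|A_x|\le3^m$. The terms with $\max_ix_i>N^2$ contribute at most $m3^m(3/5)^{N^2}$ to this sum. By Step 1,

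$$\sum_{Mx=d}A_x=\big(\tfrac35\cdot\tfrac{16}{25}\big)^{m/2}\Gamma=\mu.$$

This is the coefficient of $\omega^d$ in $\prod_i\beta_{3/5}(\sigma_i\omega^{Me_i})$, a function bounded by $1$ on the polydisc. So $|\mu|\le1$.

Now replace $\Phi$ by $\varphi$ and $\Psi$ by $\zeta^D\varphi^{-1}$ in $F$. The function $\beta_{3/5}$ is $4$-Lipschitz on the closed disc, so on the circle

$$\Big|F-\zeta^T\sum_xA_x\chi_{Mx-d}\Big|\le4N^4e^{-\sqrt D}.$$

The terms with $Mx=d$ sum to $\mu\zeta^T$. Estimate (11) applies to every other term with $\max_ix_i\le N^2$. Using $am\le N$, we obtain

$$\|F-\mu\zeta^T\|_c\le120^NN^{-(a-1)N}+e^{-\Omega(N^2)}\le\rho$$

for large $N$.

Finally, $\Xi$ equals a power of $\zeta$ times $\chi_{-e_1}$, up to an error of $Ne^{-\sqrt D}$. The vectors $-e_1$ and $Mx-d-e_1$ have first entry $-1$, so they never vanish. The same estimate therefore bounds $\|\Xi\|_c$ and $\|\Xi F\|_c$, with no exceptional term. ∎

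## V. Hardness of Improving the Guarantee

We now apply Lemma 3 to analysis and to synthesis. A small circuit can be enlarged by unused gates without changing its gap. Note that $\mu$ is an integer multiple of $(48/125)^{m/2}\ge2^{-m}$.

### A. Impulse-to-Peak Norm Upper-Bounding

**Theorem 2.** *Fix $0<\varepsilon<1/4$. For one-port lossless networks with $\kappa\ge2$ and data written in binary, both of the following tasks are $\mathsf{C_=P}$-hard:*

*(i) distinguishing $\|G\|_{ip}\le\kappa^{-1/2+\varepsilon}$ from $\|G\|_{ip}\ge\kappa^{-\varepsilon}$;*

*(ii) computing a rational $\gamma$ with $\|G\|_{ip}\le\gamma\le\kappa^{1/2-\varepsilon}\|G\|_{ip}$.*

*Proof.* Take the network $F$ of Lemma 3. By (4), its norm is $\|F\|_c$. For large circuits, (9) and (10) give

$$\begin{aligned}\Gamma=0&\ \Longrightarrow\ \kappa^{1/2-\varepsilon}\|G\|_{ip}\le N^{-N},\\ \Gamma\ne0&\ \Longrightarrow\ \|G\|_{ip}\ge2^{-m}-\rho>N^{-\varepsilon N}\ge\kappa^{-\varepsilon}.\end{aligned}\tag{12}$$

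This proves (i). In (ii), $\Gamma=0$ holds exactly when $\gamma\le N^{-N}$. ∎

By (4) and Theorem 1, the norm always lies between $(e(\kappa+1))^{-1/2}$ and $1$. Part (i) thus says that it is hard to tell the two ends of this range apart.

Allowing unlimited time to search for a certificate does not help. By a *certificate scheme* we mean a polynomial-time verifier that accepts a network, a rational $\gamma$ and a certificate only if $\|G\|_{ip}\le\gamma$. The LPI (6), with rational Gram matrices as in [1, Sec. II-D], is an example.

**Corollary 1.** *Fix $0<\varepsilon<1/4$. Unless $\mathsf{NP}=\mathsf{coNP}$, no certificate scheme has, for every one-port network with $\kappa\ge2$, an accepted bound $\gamma\le\kappa^{1/2-\varepsilon}\|G\|_{ip}$ with $\gamma$ and its certificate of polynomial size.*

*Proof.* By (12), $\Gamma=0$ would hold exactly when some $\gamma\le N^{-N}$ has a short accepted certificate. Then $\mathsf{coNP}\subseteq\mathsf{C_=P}\subseteq\mathsf{NP}$. ∎

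### B. State-Feedback Controller Synthesis

An algorithm might find a good gain without being able to certify its performance, so Theorem 2 does not settle synthesis. We use a control that acts through a long delay. It must then anticipate the exceptional pulse, and so any good gain reveals the value of $\Gamma$.

**Theorem 3.** *Fix $0<\varepsilon<1/4$. For two-port lossless networks with $\kappa\ge2$ and data written in binary, it is #P-hard to find a polynomial-size gain (5) whose closed-loop I2P norm is at most $\kappa^{1/2-\varepsilon}\gamma_{\rm opt}$. More precisely, from a circuit one can construct a network in polynomial time, and from any such gain for that network one can compute $\Gamma$ in polynomial time.*

*Proof. Step 1: the plant.* Connect the networks of Lemma 3 and a channel of transit time $T$ to form

$$\Theta=\begin{bmatrix}1&0\\0&\Xi\end{bmatrix}\cdot\frac15\begin{bmatrix}3&4\\4&-3\end{bmatrix}\begin{bmatrix}F&0\\0&\zeta^T\end{bmatrix}.$$

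This cascade is a lossless network of length $\kappa=\kappa_F+\kappa_\Xi+T$.

*Step 2: $\gamma_{\rm opt}\le2\rho$.* Suppose first that $\eta=-\frac34\mu b$, so that $\xi=-\frac34\mu q$. By (3), the two outputs are then generated by the coefficients of

$$\tfrac35(F-\mu\zeta^T)\qquad\text{and}\qquad\tfrac45\Xi F+\tfrac9{20}\mu\zeta^T\Xi.$$

By (9), their joint peak is at most $2\rho$.

To approach this signal, take an integer $g\ge1$ and use

$$u=g\tilde\eta,\qquad\tilde\eta(t)=-\tfrac34\mu\,r_1(t,0)-r_2(t,0)=-\tfrac34\mu\,b(t)-\eta(t).$$

Since $r(t,0)=-\int\partial_sr\,ds$, this is a gain (5) with a constant kernel. The tracking error satisfies

$$\tilde\eta'(t)=-g\tilde\eta(t)+g\tilde\eta(t-1)-\tfrac34\mu\,b'(t),\qquad \tilde\eta(0)=0.$$

On $[0,1]$, this gives $|\tilde\eta|\le6/g$. On each later unit interval, variation of constants expresses $\tilde\eta(t)$ as an average of its values on the preceding interval, so the bound persists. The coefficients of $\Theta$ are absolutely summable, so the effect of $\tilde\eta$ on $z$ tends uniformly to zero as $g\to\infty$. Hence $\gamma_{\rm opt}\le2\rho$.

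*Step 3: a good gain determines $\mu$.* For a gain as in the statement, (10) gives $\|z\|_\infty\le2N^{-N}$. By (3) and (9),

$$\big|z_1(t+T)-\tfrac35\mu q(t)-\tfrac45\xi(t)\big|\le\tfrac35\rho.$$

Therefore

$$\big|\xi(t)+\tfrac34\mu q(t)\big|\le4N^{-N}\qquad(t\ge0).\tag{13}$$

*Step 4: recovering $\mu$ efficiently.* The gain may have exponentially large coefficients, so we use Laplace transforms instead of time-stepping. Let $f$ and $h$ be the last expression in (5), evaluated along the open-loop responses to an impulse in $w$ and in $u$, respectively. The closed loop is the Volterra equation $u=f+h*u$.

In these two open-loop responses, each boundary signal is a train of multiples of the source pulse. The multipliers have modulus at most $1$, because energy does not increase. So all states are bounded by $3/2$, and $f$ and $h$ are bounded. For large $\operatorname{Re}\lambda$, we have

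$$(1-\hat h(\lambda))\,\hat\xi(\lambda)=\Big(\frac{1-e^{-\lambda}}\lambda\Big)^2\hat f(\lambda).\tag{14}$$

By (13), $\xi$ is bounded too, so (14) extends analytically to $\operatorname{Re}\lambda>0$.

For $0<t<1$, no signal has yet crossed an internal channel. Each state is then a polynomial in $(t,s)$ on one side of a characteristic line and zero on the other. Thus $f$ and $h$ agree on $(0,1)$ with rational polynomials $f_0$ and $h_0$, which can be computed in polynomial time. We can therefore compute an integer $\ell\ge N$, polynomially bounded in $m$, such that:

- $f_0$ and $h_0$ have degree less than $\ell$ and a common denominator at most $2^\ell$;
- $|f|\le2^\ell$ and $|h|\le2^\ell$;
- $|\hat f-\hat f_0|$ and $|\hat h-\hat h_0|$ are at most $2^\ell e^{-\lambda}$ for real $\lambda\ge1$.

The function $1-\hat h_0$ is a polynomial in $1/\lambda$ of degree at most $\ell$, with constant term $1$. Choose an integer $\lambda\in[\ell^3,\ell^3+\ell]$ at which it does not vanish. Its value is then a rational number of modulus at least $(2\lambda)^{-\ell}$. By (14),

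$$\hat\xi(\lambda)=\frac{\hat f_0(\lambda)}{\lambda^2(1-\hat h_0(\lambda))}+O\big((4\lambda)^\ell e^{-\lambda}\big).$$

The first term is a rational number computable in polynomial time, and the error is $O(N^{-N})$.

On the other hand, $\hat q(\lambda)=6(\lambda-2)\lambda^{-4}+O(e^{-\lambda})$, and (13) gives $|\hat\xi(\lambda)+\frac34\mu\hat q(\lambda)|\le4N^{-N}$. We thus obtain $\mu$ with error $O(\lambda^3N^{-N})$, which is less than $2^{-m-1}$ for large circuits. Rounding to the nearest multiple of $(48/125)^{m/2}$ gives $\Gamma$. ∎

## VI. Examples

### A. The Two Ends of the Range

**Example 1 (Pure transport).** For $\Theta=\zeta^\kappa$, the I2P norm is $1$. The energy certificate gives $\sqrt{6/5}<1.1$, so it is within ten percent for every $\kappa$.

**Example 2 (A dispersive network).** The network $\Phi$ of Lemma 2 has $\kappa=D/2$. Its norm is at most $80/\sqrt D+e^{-\sqrt D}\le58/\sqrt\kappa$. So Theorem 1(ii) is sharp up to a constant, with no complexity assumption.

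### B. A Note on Computation

For fixed $\varepsilon$, the hard networks have polynomially many channels, while $\log\kappa$ has order $m\log m$. Their transport speeds therefore differ by exponentially large factors. The hardness results do not exclude methods whose cost is polynomial in $\kappa$. They also do not apply to a fixed number of channels, and they are consistent with the accuracy reported for the small examples in [1].

## VII. Conclusion

For lossless transport networks, a constant diagonal solution of the LPI in [1] bounds the I2P norm within a factor of order $\sqrt\kappa$, and the zero gain is within the same factor of the optimum. When transit times are written in binary, lowering the exponent is $\mathsf{C_=P}$-hard for analysis and #P-hard for state-feedback synthesis. Unless $\mathsf{NP}=\mathsf{coNP}$, no efficiently checkable certificates of polynomial size lower it either, whether or not they are quadratic.
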